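# A Converse Theorem for Distributed Sum-of-Squares Analysis of Parabolic, Dispersive and Hyperbolic Polynomial PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed sum-of-squares (SOS) programming was recently introduced as a sufficient test for local stability of polynomial Partial Differential Equations (PDEs) in one space dimension. We prove a converse that holds for large initial states and needs neither parabolic smoothing nor a bound on the degree of the nonlinearity. The test is modified to use a Sobolev norm, squares integrated over several points, and a barrier functional. It remains a semidefinite program. Suppose the linearization decays faster than a rate $\lambda$, and a Sobolev ball is uniformly attracted to zero strictly within given pointwise state constraints. Then an instance of finite degree certifies the whole ball, with rate $\lambda$. This is proved for fully nonlinear scalar equations of every order and for strongly parabolic systems, under a sign condition on the leading coefficient and Dirichlet-type boundary conditions. It is also proved for noncharacteristic, strictly hyperbolic quasilinear systems with boundary conditions that are dissipative at rate $\lambda$. If the PDE is locally well posed, feasibility is equivalent to the ball lying in the constrained region of attraction.

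## I. Introduction

This paper asks how much of the region of attraction of a polynomial PDE can be certified by semidefinite programming (SDP). Richardson, Jagt, Peet and Papachristodoulou [1] introduced distributed polynomials and a distributed SOS program whose feasibility implies exponential stability on an $L_2$-ball. Their test is intended for 1D polynomial PDEs of any order and type, but no converse is given. Two equations on $[0,1]$ show what a general converse has to handle:

$$u_t=u_{ss}+u^7,\qquad u(t,0)=u(t,1)=0, \tag{1}$$

$$u_t=-(1+u)u_s,\qquad u(t,0)=0. \tag{2}$$

Both have exponentially stable linearizations, yet neither has an $L_2$-ball of global smooth solutions. For (1), a bump of width $h$ and height $Ch^{-1/3}$, with $C$ large, has $L_2$ norm $O(h^{1/6})$ and negative energy, so it blows up [2]. For (2), small steep data form shocks. The test must therefore use a Sobolev norm, and the certificate must itself keep this norm bounded. This is difficult because Sobolev balls are not compact, the derivative of the norm along solutions is unbounded on them, and (2) has no smoothing.

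For ODEs, converse polynomial and SOS Lyapunov theorems are known [3], [4], [5]. For PDEs, SOS methods have mainly given sufficient conditions. They use integral inequalities [6], [7], or Lyapunov Functionals (LFs) of finitely many modes and an energy [8], [9]. Exactness has been proved for time averages [10], [11], for moment relaxations of quasi-dissipative equations [12], and for optimization on Sobolev balls [13]. These results do not produce stability certificates in a Sobolev norm. Stability results for quasilinear hyperbolic systems mostly concern small data [14], [15], [16], [17], with global results for special structures [18].

**Contribution:** We give a distributed SOS program that certifies exponential decay from a Sobolev ball (Thm. 1). We prove that it is feasible whenever the ball is uniformly attracted, the linearization decays fast enough, and the PDE has a high-frequency energy estimate (Thm. 2). We construct this estimate for the classes in the abstract, stated precisely as conditions (D) and (H) in Section VI. Under local well-posedness the test is necessary and sufficient (Cor. 1). The LF is a fixed energy multiplied by a polynomial in finitely many modes. The polynomial can be bounded on the initial set independently of the ball on which the certificate is imposed, and this removes the need for smoothing.

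## II. Notation

Let $\Omega:=[0,1]$ and $\partial:=\partial_s$. For $u:\Omega\to\mathbb R^\nu$, let $D^ju:=(u,\partial u,\dots,\partial^ju)$ and $|u|_j:=\max_s|D^ju(s)|$. The norm and inner product of $L_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the Sobolev space $H^j$ has norm $\|D^ju\|$. Unmarked integrals are over $\Omega$. The $L_2$-projection onto polynomials of degree at most $d$ is $\Pi_d$. The quadratic part of a polynomial functional $P$ is $P^{(2)}$. The positive constants $C$ (large) and $\eta,\delta$ (small) may change between statements.

## III. Polynomial PDEs on a Sobolev Space

Let $n\ge1$ and let $f$ be a polynomial with $f(s,0)=0$. We study

$$u_t=f(s,D^nu),\qquad u(t)\in X_B:=\{u\in H^n:\mathcal Bu=0\}, \tag{3}$$

where $\mathcal Bu:=B\,(D^{n-1}u(0),D^{n-1}u(1))$ and $B\in\mathbb R^{n\nu\times2n\nu}$. Write $f(u)$ for the right-hand side and $f_i$ for its Jacobian with respect to $\partial^iu$. Let $\mathcal A$ be the linearization at zero, with domain $X_B$. For $\lambda\ge0$, we say that $\mathcal A$ *decays faster than $\lambda$* if it generates a $C_0$-semigroup on $L_2$ with growth bound less than $-\lambda$.

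Set $\ell:=2$ if $f$ is affine in $\partial^nu$ (the quasilinear case), and $\ell:=3$ otherwise. Define

$$k:=\ell n,\qquad Y:=X_B\cap H^k,\qquad N(u):=\|D^ku\|^2 .$$

On bounded subsets of $Y$, the weak topology coincides with those of $\|\cdot\|$ and $|\cdot|_{k-1}$, and $f$ is continuous into $L_2$. Compactness and continuity on such sets refer to this topology.

Let $w_j$ be the polynomial in $(s,D^{jn}u)$ obtained by computing $\partial_t^ju$ formally from (3), so that $w_1=f$. A state $u\in Y$ is *compatible* if $\mathcal Bw_j=0$ for $1\le j<\ell$.

**Definition 1** (Solutions). A *solution* on $[0,T]$ is a bounded, weakly continuous map $u:[0,T]\to Y$ with $u(t)=u(0)+\int_0^tf(u)\,d\tau$. It is *regular* if $u\in C([0,T];H^{k+n})$. It is *strong* if it is a limit of regular solutions in $C([0,T];H^k)$.

Since $k>n$, every solution satisfies (3) pointwise. A regular solution satisfies $\mathcal Bw_j=0$ for all $j\le\ell$.

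State constraints are given by a finite set $G_U$ of polynomials $g(s,y)$, $y\in\mathbb R^{k\nu}$. We assume that $g(s,0)>0$ on $\Omega$ for each $g$, and that $G_U$ contains $\varrho^2-|y|^2$ for some $\varrho>0$. Let

$$U:=\{(s,y)\in\Omega\times\mathbb R^{k\nu}: g(s,y)\ge0\ \ \forall g\in G_U\},$$

and write $g(s,u)$ for $g(s,D^{k-1}u(s))$. Let $\mathcal U$, $\mathcal U^\circ$ and $\mathcal U_\eta$ be the sets of $u\in Y$ for which all $g(s,u)$ are $\ge0$, $>0$ and $\ge-\eta$, respectively. These sets place no bound on $\partial^ku$. The initial set is the compact set

$$\mathcal X_r:=\{u\in\mathcal U:\ u\text{ is compatible},\ N(u)\le r^2\}.$$

**Definition 2.** The set $\mathcal X_r$ is *attracted* if there is a nonincreasing function $\beta(t)\to0$ such that every solution $u:[0,T]\to\mathcal U$, $T\geq 0$, with $u(0)\in\mathcal X_r$ satisfies $u(t)\in\mathcal U^\circ$ and $|u(t)|_{k-1}\le\beta(t)$.

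With this choice of $k$, the nonlinearity is a small $L_2$ perturbation near zero on bounded sets.

**Lemma 1.** Let $\mathcal A$ decay faster than $0$ and let $\mathcal K\subset Y$ be bounded. There are $C,\delta>0$ such that every solution in $\mathcal K$ with $\|u(0)\|\le\delta$ satisfies $\|u(t)\|\le Ce^{-\delta t}\|u(0)\|$.

*Proof.* On $\mathcal K$ we have $\|f(u)-\mathcal Au\|\le C|u|_n\|D^nu\|$. In the quasilinear case $|u|_n$ can be replaced by $|u|_{n-1}$. The Gagliardo–Nirenberg inequalities give, on $\mathcal K$,

$$\|D^nu\|\le C\|u\|^{1-n/k},\qquad |u|_j\le C\|u\|^{1-(j+1/2)/k}\quad(j<k).$$

In both cases $\|f(u)-\mathcal Au\|\le C\|u\|^{1+\alpha}$ with $\alpha>0$. Duhamel's formula and Grönwall's inequality finish the proof. ∎

## IV. A Positivstellensatz on a Distributed State

This section defines the polynomials and squares used in the program. It then shows that inequalities with a margin have exact certificates.

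**Definition 3.** For $K\ge1$, let $\mathcal P_K$ be the algebra of functions of $(s,u)\in\Omega\times H^K$ generated by $s$, the entries of $D^{K-1}u(s)$, and the integrals $\int q(\theta,D^Ku(\theta))\,d\theta$, where $q$ is a polynomial of degree at most two in $\partial^Ku$. Elements generated by the integrals alone are called *functionals*.

Every $z\in H^1$ satisfies

$$z(s)=\int\big(z(\theta)+e(s,\theta)\,\partial z(\theta)\big)\,d\theta,\qquad e(s,\theta):=\theta-1+\mathbf 1[\theta<s]. \tag{4}$$

Hence the boundary values of $D^{K-1}u$ are functionals. By Taylor's formula, the elements of $\mathcal P_K$ are distributed polynomials as in [1] in the fundamental state $\partial^Ku$, with multiplier terms and boundary values allowed. The *Lie derivative* $\mathcal LV$ of a functional $V\in\mathcal P_K$ is its derivative in the direction $f(u)$. It is a functional in $\mathcal P_{K+n}$.

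**Definition 4.** For a finite set $G\subset\mathcal P_K$, let $\Sigma_K(G)$ consist of the functions on $\Omega\times(X_B\cap H^K)$ that are finite sums of terms

$$\int_{\Omega^a}h^2\,g_1(\theta_1,u)\cdots g_a(\theta_a,u)\,d\theta,\qquad a\ge0,\quad g_i\in G\cup\{1\}.$$

Here $h$ is a polynomial, with coefficients in $\mathcal P_K$, in the variables $\theta_i$, $D^Ku(\theta_i)$, $\mathbf 1[\theta_i<s]$ and $\mathbf 1[\theta_i<\theta_j]$. It must be affine in $\partial^Ku(\theta_i)$ for each $i$.

The squares in [1] have a single outer integration variable and may contain partial integrals of the state. Admitting such integrals in $h$ changes none of our results.

Elements of $\Sigma_K(G)$ are nonnegative wherever all constraints in $G$ hold. We use three rules.

- **(S1)** $\Sigma_K(G)$ is closed under sums and products, and increases with $K$. For products, use disjoint integration variables.
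- **(S2)** Call $\zeta$ *admissible* if it is a polynomial in $s$, $D^Ku(s)$ and functionals of $\mathcal P_K$ that is affine in $\partial^Ku(s)$. If $\sigma\in\Sigma_K(G)$, then $\int\sigma\zeta^2ds\in\Sigma_K(G)$.
- **(S3)** If $g$ is a functional and $\pm g\in G$, then $pg\in\Sigma_K(G)$ for all $p\in\mathcal P_K$, since $4p=(p+1)^2-(p-1)^2$.

For $G\subset\mathcal P_k$, let $\mathcal S_\eta(G):=\{u\in Y:g(s,u)\ge-\eta\ \ \forall s\in\Omega,\ g\in G\}$.

**Lemma 2.** Let $G\subset\mathcal P_k$ be finite and contain $R^2-N$. Let $\eta>0$ and $p\in\mathcal P_k$.

- (a) If $p\ge\eta$ on $\Omega\times\mathcal S_\eta(G)$, then $p\in\Sigma_k(G)$.
- (b) If $p$ has no terms of degree less than two in $u$, and $p\ge\eta N$ on $\Omega\times\mathcal S_\eta(G)$, then $N^jp\in\Sigma_k(G)$ for some $j$.
- (c) If $H$ is a symmetric matrix over $\mathcal P_k$ with $H\succeq\eta I$ on $\Omega\times\mathcal S_\eta(G)$, then $\int\zeta^\top H\zeta\,ds\in\Sigma_K(G)$ for every $K\ge k$ and every vector $\zeta$ with admissible entries.

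*Proof.* See Appendix A. ∎

## V. Distributed SOS Program for the Region of Attraction

The program searches for an LF $V$ and a barrier functional $W$, in the sense of [19]. The barrier is needed because the ball on which the inequalities are imposed may contain other equilibria.

Let $\mathcal C_j$ consist of plus and minus the entries of $\mathcal Bw_1,\dots,\mathcal Bw_j$. Fix $\lambda\ge0$, $R>r$, $\kappa>0$ and $j\in\mathbb N$, and define

$$G:=G_U\cup\{R^2-N\},\qquad G_0:=G\cup\{r^2-N\}\cup\mathcal C_{\ell-1},\qquad \omega(u):=\kappa\|u\|^2-1 .$$

The unknowns are functionals $V\in\mathcal P_k$ and $W\in\mathcal P_{k-n}$ with $V(0)=0$, and scalars $\epsilon>0$ and $M^2\geq1$ with $M^2r^2<R^2$. The constraints are

$$
\begin{aligned}
-W&\in\Sigma_k(G_0), &&\text{(5a)}\\
\omega W-\mathcal LW&\in\Sigma_k(G), &&\text{(5b)}\\
g+W-\epsilon&\in\Sigma_k(G)\quad\forall g\in G_U, &&\text{(5c)}\\
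N^j(V-N)&\in\Sigma_k(G), &&\text{(5d)}\\
N^j(M^2N-V)&\in\Sigma_k(G_0), &&\text{(5e)}\\
N^j(NW-\mathcal LV-2\lambda V)&\in\Sigma_{k+n}(G\cup\mathcal C_\ell). &&\text{(5f)}
\end{aligned}
$$

Once all degrees and the number of integration variables are bounded, each cone is parameterized by finitely many positive semidefinite Gram matrices. The constraints become affine identities in a finite-dimensional space of functions, so (5) is an SDP. No two unknowns are multiplied.

**Theorem 1.** If (5) is feasible, then every strong solution with $u(0)\in\mathcal X_r$ satisfies $g(s,u(t))\ge\epsilon$ for all $g\in G_U$, and

$$\|u(t)\|_{H^k}\le Me^{-\lambda t}\|u(0)\|_{H^k}. \tag{6}$$

*Proof.* The bracketed expressions in (5d)–(5f) vanish at $u=0$, so the factor $N^j$ can be dropped from the resulting inequalities. By (5a) and (5c), $W\le0$ and $g\ge\epsilon$ at $t=0$.

Consider an interval $[0,t_1]$ on which $u\in\mathcal U^\circ$ and $N<R^2$. By (5b), $\frac d{dt}W\le\omega W$ there. Hence $W\le0$, and (5c) gives $g\ge\epsilon$.

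Regular solutions close enough to $u$ satisfy the constraints $G\cup\mathcal C_\ell$ on $[0,t_1]$. By (5f), they obey $\frac d{dt}(e^{2\lambda t}V)\le e^{2\lambda t}NW$. Integrating and passing to the limit gives $V(u(t))\le e^{-2\lambda t}V(u(0))$. Now (5d) and (5e) give (6) on $[0,t_1]$, and in particular $N\le M^2r^2<R^2$. By continuity, the interval extends to the whole interval of existence. ∎

## VI. High-Frequency Energies

Lemma 2 does not apply directly to (5f), because $\mathcal LV$ contains derivatives of order greater than $k$. This section isolates those terms and writes them as squares.

A functional $P\in\mathcal P_k$ is *tame* if it has no terms of degree less than two and

$$|P(u)-P^{(2)}(u)|\le C|u|_{k-1}N(u)$$

on each set where $|u|_{k-1}$ is bounded. Each integral in Def. 3 without terms of degree less than two is tame. This remains true if its coefficients depend polynomially on boundary values of $D^{k-1}u$.

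**Definition 5.** A tame functional $E$ is a *high-frequency energy for rate $\lambda$* if there are a tame functional $\Gamma$ and constants $\eta,C>0$ such that

- **(E1)** $E\ge\eta N-C\|u\|^2$ on $\mathcal U_\eta$;
- **(E2)** $\Gamma-\mathcal LE\in\Sigma_{k+n}(G\cup\mathcal C_\ell)$ for every $R>0$;
- **(E3)** $\Gamma^{(2)}+2\lambda E^{(2)}\le-\eta N+C\|u\|^2$ on $Y$.

This is a structural property, and unstable equations can have it. We establish it under either of the following conditions.

**Condition (D).** Let $m:=\lfloor n/2\rfloor$. The symmetric part of $(-1)^{m+1}f_n$ is positive definite on $U$, and $\nu=1$ if $n$ is odd. The boundary conditions are

$$\partial^iu(0)=0\quad(0\le i<n-m),\qquad \partial^iu(1)=0\quad(0\le i<m).$$

For $n=2$, either end may instead carry a Neumann or Robin condition $u_s=B_1u$, with $B_1$ a constant matrix.

Condition (D) includes parabolic equations for even $n$, transport equations for $n=1$, and dispersive equations for odd $n\ge3$. For odd $n$, the reflection $s\mapsto1-s$ covers the opposite sign of $f_n$. Nothing is assumed about the lower-order terms or the degree of $f$.

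**Lemma 3.** Under (D), there is a high-frequency energy for every rate $\lambda\geq 0$.

*Proof.* See Appendix B. ∎

**Condition (H).** Here $f=-A(s,u)u_s+b(s,u)$ with $A(s,0)=\Lambda(s)=\operatorname{diag}(\lambda_i(s))$, and the following hold.

1. The eigenvalues of $A$ are real, simple and nonzero on $U$.
2. The boundary conditions determine the incoming waves. That is, for all values of $u(0)$ and $u(1)$ allowed by $U$, $\ker B$ contains no nonzero pair $(z_0,z_1)$ with $z_0$ in the positive eigenspace of $A(0,u(0))$ and $z_1$ in the negative eigenspace of $A(1,u(1))$.
3. At $u=0$, write the boundary conditions as $z_{\rm in}=B_0z_{\rm out}$, where the $i$th entries are the values of $z_i$ at its inflow and outflow ends. For some positive diagonal $\Delta$, the spectral norm satisfies

$$\|\Delta B_0\Theta_\lambda\Delta^{-1}\|_2<1,\qquad \Theta_\lambda:=\operatorname{diag}\Big(\exp\int\frac{\partial_{u_i}b_i(s,0)+\lambda}{|\lambda_i(s)|}\,ds\Big).$$

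Item 3 concerns only the equilibrium. For $b=0$ and $\lambda=0$ it is the dissipativity condition of Coron, Bastin and d'Andréa-Novel [14].

**Lemma 4.** Under (H), there is a high-frequency energy for rate $\lambda$.

*Proof.* See Appendix C. ∎

If the linearization is stable, a finite-rank correction turns $E$ into a local LF whose growth rate away from zero depends only on $|u|_{k-1}$.

**Lemma 5.** Suppose that $\mathcal A$ decays faster than $\lambda$ and that there is a high-frequency energy for rate $\lambda$. Then there are tame $E_0,\Gamma_0$ satisfying (E2), and $\eta,C_0>0$, such that on $\mathcal U_\eta$

$$2N\le E_0\le C_0N,\qquad \Gamma_0+2\lambda E_0\le c\,E_0,\qquad c(u):=C_0|u|_{k-1}-\eta. \tag{7}$$

*Proof.* The operator $P:=\int_0^\infty e^{2\lambda t}e^{t\mathcal A^*}e^{t\mathcal A}dt$ is bounded and positive definite on $L_2$. It satisfies

$$2\langle Pu,\mathcal Au\rangle+2\lambda\langle Pu,u\rangle=-\|u\|^2,\qquad u\in X_B.$$

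Take $\eta,C$ from Def. 5. Since $Y$ embeds compactly in $L_2$, there is $C_1\ge C$ with $C\|u\|^2\le\frac\eta2N+C_1\langle Pu,u\rangle$ on $Y$.

Let $V_d(u):=\langle\Pi_dP\Pi_du,u\rangle$. Both $V_d$ and $\mathcal LV_d$ are tame. By the same compactness, $\Pi_dP\Pi_du\to Pu$ uniformly on the unit ball of $Y$. Hence, with $\delta_d\to0$,

$$V_d\ge\langle Pu,u\rangle-\delta_dN,\qquad(\mathcal LV_d)^{(2)}+2\lambda V_d\le-\|u\|^2+\delta_dN .$$

Choose $d$ with $C_1\delta_d\le\eta/4$, and set $E_0:=E+C_1V_d$ and $\Gamma_0:=\Gamma+C_1\mathcal LV_d$. Then $E_0\ge\eta N/4$ on $\mathcal U_\eta$, and $\Gamma_0^{(2)}+2\lambda E_0^{(2)}\le-3\eta N/4$. Tameness gives, on $\mathcal U_\eta$,

$$E_0\le CN,\qquad \Gamma_0+2\lambda E_0\le(C|u|_{k-1}-3\eta/4)N .$$

Rescaling $E_0,\Gamma_0$ and decreasing $\eta$ gives (7). ∎

## VII. Completeness of the Distributed SOS Program

It remains to encode the large-amplitude dynamics. For a compact set $\mathcal K\subset Y$, a *segment* is a solution $u:[0,T]\to\mathcal K$ with $T\ge0$. Segments are uniformly Lipschitz in $L_2$. By Arzelà–Ascoli, every sequence of segments of bounded length therefore has a subsequence converging to a segment.

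A *modal polynomial* is a polynomial in $\Pi_du$ for some $d$. Such a functional and its Lie derivative are continuous on $\mathcal K$. The next Lemma is related to the duality results of [20], [10], [11]. It does not assume that $\mathcal K$ is invariant or that solutions are unique.

**Lemma 6.** Let $\mathcal X\subset\mathcal K$ be compact, let $b,\psi$ be continuous on $\mathcal K$, and let $\gamma\in\mathbb R$. Suppose that

- (i) $\int_0^Tb(u)\,dt+\psi(u(T))<\gamma$ for every segment starting in $\mathcal X$;
- (ii) for some $T_0>0$, every segment of length $T_0$ has $\int_0^{T_0}b(u)\,dt<0$.

Then there is a modal polynomial $\varphi$ with $\varphi>\psi$ and $\mathcal L\varphi+b<0$ on $\mathcal K$, and $\varphi<\gamma$ on $\mathcal X$.

*Proof.* See Appendix D. ∎

**Theorem 2.** Let $\lambda\ge0$. Suppose that $\mathcal A$ decays faster than $\lambda$ and that (3) has a high-frequency energy for rate $\lambda$, as it does under (D) or (H). If $\mathcal X_r$ is attracted, then there is $M$ such that, for every $R>Mr$ and every sufficiently large $\kappa$, program (5) is feasible for some $j$ and some finite degree.

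*Proof.* Take $E_0,\Gamma_0,\eta,C_0$ from Lem. 5 and $\beta$ from Def. 2. Define

$$\gamma:=1+\int_0^\infty(C_0\beta(t)-\eta)_+\,dt,\qquad M^2:=C_0e^\gamma+1 .$$

These constants are finite and do not depend on $R$. Fix $R>Mr$ and let $\mathcal K:=\mathcal S_\eta(G)$, a compact subset of $\mathcal U_\eta$.

*Step 1: The reachable set.* Let $\mathcal R$ consist of $0$ and all points on segments starting in $\mathcal X_r$. By Def. 2, such a segment cannot reach the boundary of $\mathcal U$. So $\mathcal R\subset\mathcal U^\circ$, and $\mathcal R$ is compact because $\beta\to0$. Segments starting in $\mathcal R$ stay in $\mathcal R$ and satisfy $|u(t)|_{k-1}\le\beta(t)$. For those starting at $0$, this follows from Lem. 1.

Let $\mathcal N(\alpha)$ be the set of points of $\mathcal K$ at $L_2$-distance at most $\alpha$ from $\mathcal R$. For each $\alpha>0$ there is $\alpha'>0$ such that segments starting in $\mathcal N(\alpha')$ stay in $\mathcal N(\alpha)$ and tend to zero uniformly. To see this, choose $T$ with $\beta(T)$ small. By compactness of segments, for small $\alpha'$ these segments lie in $\mathcal N(\alpha)$ up to time $T$, and are small at time $T$ if they last that long. After time $T$, Lem. 1 applies.

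We can therefore choose $\epsilon,\alpha_1,\alpha_2>0$ such that:

- $g\ge3\epsilon$ on $\mathcal N(\alpha_1)$ for all $g\in G_U$;
- segments starting in $\mathcal N(2\alpha_1)$ tend to zero uniformly;
- segments starting in $\mathcal N(\alpha_2)$ stay in $\mathcal N(\alpha_1/2)$.

Let $\vartheta:\mathcal K\to[0,1]$ be continuous, equal to $1$ on $\mathcal N(\alpha_1)$ and $0$ outside $\mathcal N(2\alpha_1)$. For any continuous $a\ge0$ with $a(0)=0$ and any $\delta>0$, there is $C$ such that every segment satisfies

$$\int_0^T(\vartheta a-\delta)(u)\,dt\le C-\delta T/2 . \tag{8}$$

Indeed, $\vartheta a$ vanishes until the segment enters $\mathcal N(2\alpha_1)$, and is at most $\delta/2$ from a bounded time after that.

*Step 2: The LF.* Apply Lem. 6 with $\mathcal X=\mathcal X_r$, $\psi=0$ and $b=\vartheta C_0|u|_{k-1}-\eta$. Hypothesis (i) holds by the definition of $\gamma$, and (ii) holds by (8). Let $\Phi$ be a Taylor polynomial of the exponential, evaluated at the resulting $\varphi$. If its degree is high enough,

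$$\Phi>1\ \text{ and }\ \mathcal L\Phi+b\Phi<0\ \text{ on }\mathcal K,\qquad \Phi<e^\gamma\ \text{ on }\mathcal X_r .$$

Set $V:=\Phi E_0$. Since $b=c$ on $\mathcal N(\alpha_1)$, there are $\delta_1,C_1>0$ with

$$-E_0(\mathcal L\Phi+c\Phi)\ge\begin{cases}2\delta_1N&\text{on }\mathcal N(\alpha_1),\\-C_1N&\text{on }\mathcal K.\end{cases} \tag{9}$$

*Step 3: The barrier.* Let $\kappa\ge\alpha_2^{-2}$, so that $\omega>0$ outside $\mathcal N(\alpha_2)$. Let $\tilde b:=\vartheta\kappa\|u\|^2-\frac12$. By (8), some $\tilde\gamma$ exceeds the integral of $\tilde b$ along every segment.

Take a continuous $\psi\ge0$ equal to $0$ on $\mathcal N(\alpha_1/2)$ and to $\tilde\gamma+2$ outside $\mathcal N(\alpha_1)$. Lem. 6 with $\mathcal X=\mathcal N(\alpha_2)$ gives a modal polynomial $\tilde\varphi>\psi$ with

$$\tilde\varphi<\tilde\gamma\ \text{ on }\mathcal N(\alpha_2),\qquad \mathcal L\tilde\varphi<-\omega-\tfrac12\ \text{ on }\mathcal N(\alpha_1).$$

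Let $W:=F(\tilde\varphi)$, where $F$ is smooth and nondecreasing and

$$F(x)=\delta(1-e^{\tilde\gamma+1-x})\ \text{ for }x\le\tilde\gamma+1,\qquad F(x)=L\ \text{ for }x\ge\tilde\gamma+2 .$$

For small $\delta$ and large $L$,

$$
\begin{aligned}
&W<0\ \text{ on }\mathcal X_r,\qquad W>-\min\{\epsilon,\delta_1\}\ \text{ on }\mathcal K,\\
&W>\max\{C_1+\delta_1,\ \eta+2\epsilon\}\ \text{ outside }\mathcal N(\alpha_1).
\end{aligned} \tag{10}
$$

We claim that $\omega W-\mathcal LW>0$ on $\mathcal K$. Suppose first that $\tilde\varphi\le\tilde\gamma+1$. Then $u\in\mathcal N(\alpha_1)$, and with $z:=e^{\tilde\gamma+1-\tilde\varphi}$,

$$\omega W-\mathcal LW>\delta\big(\omega(1-z)+z(\omega+\tfrac12)\big)=\delta(\omega+z/2).$$

This is positive if $\omega\ge0$. If $\omega<0$, then $u\in\mathcal N(\alpha_2)$, so $z>2$, while $\omega\ge-1$. The expression is again positive.

Suppose next that $\tilde\varphi>\tilde\gamma+1$. Then $u\notin\mathcal N(\alpha_2)$, so $\omega W>0$. Also $\mathcal LW\le0$, because $\mathcal L\tilde\varphi<0$ if $u\in\mathcal N(\alpha_1)$ and $F'(\tilde\varphi)=0$ otherwise. This proves the claim.

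All these inequalities are strict and $\mathcal K$ is compact. They persist when $F$ is replaced by a polynomial close to it in $C^1$, which we now do.

*Step 4: The certificates.* The compact sets $\mathcal S_{\eta'}(G_0)$ decrease to $\mathcal X_r$ as $\eta'\to0$. So for small $\eta'$ we have $-W\ge\eta'$ and $M^2N-V\ge N$ on $\mathcal S_{\eta'}(G_0)$. On $\mathcal K$, the function $\omega W-\mathcal LW$ has a positive minimum, $g+W-\epsilon\ge\epsilon$, and $V-N\ge N$. Lem. 2(a) and (b) now give (5a)–(5e).

For (5f), write

$$NW-\mathcal LV-2\lambda V=p+\Phi\,(\Gamma_0-\mathcal LE_0),\qquad p:=NW-E_0\mathcal L\Phi-\Phi(\Gamma_0+2\lambda E_0).$$

The functional $p$ lies in $\mathcal P_k$ and has no terms of degree less than two. By (7), (9) and (10), $p\ge\delta_1N$ on $\mathcal K$. Hence $N^jp\in\Sigma_k(G)$ for some $j$.

Lem. 2(a) also gives $\Phi\in\Sigma_k(G)$. The remaining term therefore lies in $\Sigma_{k+n}(G\cup\mathcal C_\ell)$ by (E2) and (S1). Since $N\in\Sigma_k(G)$, we may use a common $j$ throughout. ∎

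Theorem 2 assumes neither existence nor uniqueness of solutions. To compare feasibility with the region of attraction itself, we assume the usual local theory.

**Assumption (W).** Each compatible $u_0\in\mathcal U^\circ$ is the initial value of a solution $u:[0,T^*)\to\mathcal U^\circ$ that is strong on compact intervals. If $u$ is bounded in $H^k$ and the constraints $g$ stay bounded away from zero, then $T^*=\infty$. Every solution in $\mathcal U$ with the same initial value agrees with $u$ where both are defined.

**Corollary 1.** Assume (W). Suppose that $\mathcal A$ decays faster than $\lambda\geq0$ and that (D) or (H) holds. The following are equivalent.

1. Every state in $\mathcal X_r$ generates a global solution in $\mathcal U^\circ$ that tends to zero in $H^k$.
2. Program (5) is feasible for some $R$, $\kappa$, $j$ and some finite degree.

*Proof.* Statement 2 implies statement 1 by Thm. 1 and (W). For the converse, it suffices by Thm. 2 to show that $\mathcal X_r$ is attracted.

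By (E2) and (7), strong solutions in $\mathcal U^\circ$ satisfy

$$E_0(u(t))\le E_0(u(0))\exp\int_0^tc(u)\,d\tau. \tag{11}$$

Hence there is $\delta>0$ such that, once $E_0\le\delta$, a solution is global and decays at a uniform exponential rate.

Let $u$ start at $u_0\in\mathcal X_r$. Since $c(u(t))\to-\eta$, there is $T$ with $C_0r^2\exp\int_0^Tc(u)\,dt<\delta$. Let $u_i$ be solutions whose initial values converge weakly to $u_0$ in $\mathcal X_r$. Since $c$ is bounded on $\mathcal U$, (11) bounds them uniformly in $H^k$ on $[0,T]$, for as long as they exist.

By compactness of segments and uniqueness, they converge to $u$ uniformly in $|\cdot|_{k-1}$. So for large $i$ they stay away from the boundary of $\mathcal U$, exist up to time $T$, and satisfy $E_0(u_i(T))\le\delta$. Thus a neighbourhood of $u_0$ in $\mathcal X_r$ converges to zero uniformly. Finitely many such neighbourhoods cover $\mathcal X_r$. ∎

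## VIII. Examples

The following conclusions are obtained analytically from Thm. 2. No SDP was solved numerically.

*Reaction–diffusion.* Equation (1) satisfies (D) with $k=4$ and $G_U=\{\varrho^2-|y|^2\}$, for any $\varrho$. Every $H^4$-ball of compatible states whose solutions are uniformly bounded and tend to zero uniformly is therefore certified, with any rate $0\le\lambda<\pi^2$. The same holds for the Fisher equation studied in [1], with $\lambda<\pi^2-5$.

*Fully nonlinear dispersion.* Let $q$ be any polynomial without constant or linear terms, and consider

$$u_t=u_{sss}+u_{sss}^3+q(u,u_s,u_{ss}),\qquad u(t,0)=u_s(t,0)=u(t,1)=0 .$$

Here $f_3\ge1$, so (D) holds with $k=9$ for any $\varrho$. The linearization is exponentially stable, since it satisfies $\frac d{dt}\int(2-s)u^2\le-3\|u_s\|^2$. So every attracted ball is certified.

*Loss of regularity.* For (2), $k=2$ and the compatible states are those with $u_0(0)=u_0'(0)=0$. The characteristic starting at $s$ carries the value $u_0(s)$ and the slope $u_0'(s)/(1+tu_0'(s))$. If its speed is positive, it leaves $\Omega$ before the slope blows up exactly when

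$$\sigma(s):=1+u_0(s)+(1-s)u_0'(s)>0 .$$

Let $r_*$ be the supremum of the radii for which $\sigma>0$ for all compatible states in the $H^2$-ball.

For $r<r_*$, scaling gives $\sigma\ge\delta:=1-r/r_*$. Then $(1+u_0-\delta)/(1-s)$ is nondecreasing, so $1+u_0\ge\delta$. The slopes stay uniformly bounded, and the solution vanishes for $t\ge1$. Take the constraints $1+u\ge\delta/2$ and $|D^1u|\le\varrho$, with $\varrho$ large. Then (D) holds and the whole ball is attracted.

Program (5) therefore certifies every radius $r<r_*$, with every rate $\lambda$. This is the exact threshold, because any larger ball than that of radius $r_*$ contains a state whose speed vanishes or whose slope blows up.

## IX. Conclusion

For the classes considered, distributed SOS programming in a Sobolev norm certifies every ball that is attracted to an equilibrium with exponentially stable linearization. The proof combines three results:

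- **Exact certificates.** Distributed polynomial inequalities with a margin have finite SOS proofs on Sobolev balls, even when they vanish at the origin.
- **High-frequency energies.** Under (D) or (H), the terms of the Lie derivative that lose derivatives can be absorbed into squares.
- **Modal polynomials.** Finitely many modes capture the remaining large-amplitude dynamics.

The proof gives no degree bound, and the constant $M$ is not claimed to be optimal. The results concern program (5), and we make no claim of completeness for the $L_2$ program of [1]. Other boundary conditions and systems are covered by Thm. 2 as soon as an energy satisfying Def. 5 is found.

## Appendix: Proofs

### A. Proof of Lemma 2

We use the Krivine–Kadison–Dubois theorem [21, Thm. 5.4.4]. Let $Q$ be a subset of a commutative unital real algebra that contains all squares and is closed under sums and products. Suppose that each element $p$ has $c\pm p\in Q$ for some real $c$. The theorem states that if $\chi(p)>0$ for every unital real homomorphism $\chi$ with $\chi(Q)\subset[0,\infty)$, then $p\in Q$.

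We apply it to the restriction of $\mathcal P_k$ to $\Omega\times Y$, with $Q$ the part of $\Sigma:=\Sigma_k(G)$ lying in this algebra.

*Step 1: Boundedness.* Let $[p]:=\inf\{c\ge0:c\pm p\in\Sigma\}$. By (S1), this is subadditive and submultiplicative. Both $s=\int\mathbf 1[\theta<s]^2d\theta$ and $1-s$ lie in $\Sigma$. The Markov–Lukács theorem then gives $[p]\le\max_\Omega|p|$ for polynomials $p(s)$.

Let $z$ be an entry of $D^ku$. Let $a(s,\theta)$ be a polynomial in $s$, $\theta$ and $\mathbf 1[\theta<s]$ with $\max_s\int a^2d\theta<\delta^2$. Expanding $\int(\delta z\pm a)^2d\theta\in\Sigma$ gives

$$\Big[\int a\,z\,d\theta\Big]\le\delta(1+R^2)/2. \tag{12}$$

By (4), $[q]<\infty$ for every polynomial $q$ in $(s,D^{k-1}u(s))$. Next, note the identity

$$(c\pm q)(\zeta_1+\zeta_2)^2+(c\mp q)(\zeta_1-\zeta_2)^2=2c(\zeta_1^2+\zeta_2^2)\pm4q\zeta_1\zeta_2. \tag{13}$$

Put $v:=\partial^ku$ and let $\zeta_1,\zeta_2$ be entries of $(1,v)$. Then (13) and (S2) give

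$$\Big[\int q\,\zeta_1\zeta_2\Big]\le(1+R^2)[q]. \tag{14}$$

So $[p]<\infty$ for every generator, and hence for every $p\in\mathcal P_k$.

*Step 2: The homomorphisms.* Let $\chi$ be nonnegative on $Q$. Then $|\chi(p)|\le[p]$, and $\bar s:=\chi(s)\in\Omega$. By (12), there are $\bar z_0,\dots,\bar z_k\in L_2$ with $\chi(\int a^\top\partial^iu)=\int a^\top\bar z_i$ for all polynomials $a(\theta)$.

Integration by parts against polynomials vanishing at both ends shows that $\bar z_{i+1}=\partial\bar z_i$. Thus $\chi$ agrees, on linear functionals, with evaluation at $\bar u:=\bar z_0\in H^k$. Since $\mathcal Bu$ is linear and vanishes on $Y$, we have $\bar u\in Y$. Put $\bar v:=\partial^k\bar u$.

By (14), there is a symmetric matrix measure $\mu$ on $\Omega$ with

$$\chi\Big(\int a\,vv^\top\Big)=\int a\,\bar v\bar v^\top d\theta+\int a\,d\mu$$

for scalar polynomials $a$. For a vector polynomial $a$ and a scalar polynomial $a_0$,

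$$0\le\chi\Big(\int(a^\top v-a_0)^2\Big)=\int(a^\top\bar v-a_0)^2d\theta+\int a^\top d\mu\,a .$$

Letting $a_0\to a^\top\bar v$ in $L_2$ shows that $\mu$ is positive semidefinite.

The map $s\mapsto e(s,\cdot)$ is continuous into $L_2$, so $e$ is a limit of polynomials in the norm $\max_s\|\cdot\|$. By (4) and (12), each polynomial $q$ in $(s,D^{k-1}u(s))$ is then a limit, for $[\cdot]$, of polynomials in $s$ and linear functionals. At $\bar u$, these approximations converge uniformly in $s$. Multiplicativity of $\chi$ and (14) now give

$$\chi(q)=q(\bar s,\bar u),\qquad \chi\Big(\int q\Big)=\int q(\theta,\bar u)\,d\theta,\qquad \chi\Big(\int q\,v\Big)=\int q(\theta,\bar u)\,\bar v\,d\theta,$$

$$\chi\Big(\int q\,vv^\top\Big)=\int q(\theta,\bar u)\,(\bar v\bar v^\top d\theta+d\mu).$$

*Step 3: Proof of (a).* There are $y_i\in C_c^\infty(0,1)$, tending weakly to zero in $H^k$, with $\partial^ky_i(\partial^ky_i)^\top d\theta\rightharpoonup\mu$. If $\mu=\sum_{l=1}^L\xi_l\xi_l^\top d\theta$ with $\xi_l\in C_c^\infty(0,1)$, take

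$$y_i(\theta):=\sqrt2\sum_{l=1}^L(li)^{-k}\xi_l(\theta)\sin(li\theta).$$

Every positive semidefinite $\mu$ is a weak limit of such measures with bounded mass, so a diagonal argument gives the general case.

Set $u_i:=\bar u+y_i\in Y$. For every $p\in\mathcal P_k$, $p(s,u_i)$ converges uniformly in $s$, and by Step 2 its limit at $\bar s$ is $\chi(p)$. For $g\in G$, the limit $\bar g$ satisfies $\int a^2\bar g=\chi(\int a^2g)\ge0$ for all polynomials $a$. So $\bar g\ge0$, and $u_i\in\mathcal S_\eta(G)$ for large $i$. Under the hypothesis of (a), it follows that $\chi(p)\ge\eta$. Hence $p\in\Sigma$.

The same proof applies with an extra real variable $\rho$, provided $R^2-\rho^2$ is among the constraints.

*Step 4: Proof of (b).* Let $\tilde p:=p(s,\rho u)/\rho^2\in\mathcal P_k[\rho]$. Use the constraints $\pm(1-N)$, $R^2-\rho^2$, and $g(s,\rho u)$ for $g\in G$. If these hold with tolerance less than $\min\{\eta,\frac12\}$, then $\tilde p\ge\eta/2$. For $\rho\neq0$ this is the hypothesis, and for $\rho=0$ it follows by continuity. So (a) gives a certificate for $\tilde p$.

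Substitute $(\rho,u)\mapsto(\pm\sqrt N,\pm u/\sqrt N)$ in this certificate. Then $\tilde p$ becomes $p/N$, and the constraints become zero or elements of $G$. For a common $i\ge1$, each $h$ becomes $N^{-i}(h_0\pm\sqrt N h_1)$, with $h_0,h_1$ as in Def. 4. Averaging over the two signs replaces $h^2$ by $N^{-2i}(h_0^2+Nh_1^2)$. Hence $N^{2i-1}p\in\Sigma$.

*Step 5: Proof of (c).* Let $H$ have size $L$ and put $\delta:=\eta/(4L)$. On $\Omega\times\mathcal S_\eta(G)$, the spectrum of $H$ lies in an interval $[\eta,C]$. Choose a polynomial $F$ with $|x-\eta/2-F(x)^2|\le\delta$ on that interval. Then

$$H=F(H)^2+\tfrac\eta2I+Z,\qquad |Z_{il}|\le\delta\ \text{ on }\Omega\times\mathcal S_\eta(G).$$

By (a), $2\delta\pm Z_{il}\in\Sigma$. By (13) and (S2), $\int\big(\delta(\zeta_i^2+\zeta_l^2)+Z_{il}\zeta_i\zeta_l\big)\in\Sigma_K(G)$. Summing over $i,l$ and adding $\int|F(H)\zeta|^2$ gives the claim. ∎

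### B. Proof of Lemma 3

Let $w:=w_\ell$. The chain rule gives

$$w=f_n^\ell\,\partial^ku+(\text{a polynomial in }s,D^{k-1}u),\qquad w_{\ell+1}=\sum_{i=0}^nf_i\,\partial^iw+\rho, \tag{15}$$

where, with primes denoting derivatives of $f$ with respect to $D^nu$,

$$\rho=\begin{cases}f''[D^nw_1,D^nw_1]&\ell=2,\\ 3f''[D^nw_1,D^nw_2]+f'''[D^nw_1,D^nw_1,D^nw_1]&\ell=3.\end{cases}$$

In both cases, $\rho$ is a polynomial in $(s,D^ku)$, affine in $\partial^ku$, without terms of degree less than two. For $\ell=2$, this uses quasilinearity.

By compactness, $|u|_{k-1}^2\le\delta N+C_\delta\|u\|^2$ for every $\delta>0$. The same bound holds for every bounded finite-rank quadratic form on $H^k$. Since $f_n$ is invertible near $U$, (15) yields

$$\|w\|^2\ge\eta N-C\|u\|^2\quad\text{on }\mathcal U_\eta. \tag{16}$$

Write $\equiv$ for equality up to multiples of the entries of $\mathcal Bw$. By (S3), such multiples lie in $\Sigma:=\Sigma_{k+n}(G\cup\mathcal C_\ell)$.

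Set $E:=\int S|w|^2$, with $S:=1$ for even $n$ and $S:=(2-s)^L$ for odd $n$. Monotone weights of this kind are classical for KdV-type equations [22]. Then (E1) follows from (16).

Let $a:=(-1)^{m+1}f_n$. Integrate by parts until no derivative of $w$ has order greater than $m$. This gives

$$-2\int Sw^\top\sum_if_i\partial^iw-(2\lambda+1)E\ \equiv\ \int(D^mw)^\top H\,D^mw+b_1 , \tag{17}$$

with $H$ symmetric. The coefficient $f_i$ is differentiated at most $(i-m)_+$ times, so $H$ is a polynomial in $(s,D^{k-1}u)$. Let $H_{mm}$ denote the block acting on $\partial^mw$.

For even $n$, $b_1=0$ and $H_{mm}=a+a^\top$. If $n=2$ and $s=1$ is a Robin end, the boundary term is a multiple of $\int\partial(s\,w^\top f_2B_1w)$. It changes only the other blocks of $H$. The end $s=0$ is treated in the same way.

For odd $n$ and a scalar coefficient $q$, integration by parts gives

$$2\int q\,w\,\partial^nw\equiv(-1)^m\Big(\big[q(\partial^mw)^2\big]_0^1-n\int(\partial q)(\partial^mw)^2\Big)+\cdots,$$

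where each omitted term has at most one factor $\partial^mw$. Hence

$$b_1=Sa(\partial^mw)^2\big|_{s=1},\qquad H_{mm}=S\Big(\frac{nLa}{2-s}+O(1)\Big),$$

with $O(1)$ bounded on $\mathcal U_\eta$ independently of $L$. We fix $L$ large.

In all cases $H_{mm}\succeq2\delta I$ on $\mathcal U_\eta$ for some $\delta>0$, and $b_1\in\Sigma$ by Lem. 2(c). If $m=0$, the right-hand side of (17) lies in $\Sigma$, and we set $Z:=0$.

Now let $m\ge1$. For large $C$, the matrix $H+\operatorname{diag}(CI,\dots,CI,-\delta I)$ is uniformly positive definite on $\mathcal U_\eta$. Lem. 2(c) gives

$$\int(D^mw)^\top HD^mw-\delta\|\partial^mw\|^2+C\|D^{m-1}w\|^2\in\Sigma. \tag{18}$$

Let $z$ be an entry of $D^{m-1}w$. By (4), $(z-\Pi_dz)(s)=\int e_d(s,\theta)\partial z(\theta)\,d\theta$, where $e_d$ is obtained by applying $I-\Pi_d$ to $e$ in the variable $s$. Moreover $\tau_d:=\iint e_d^2\to0$. Lagrange's identity gives

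$$\tau_d\|\partial z\|^2+\|\Pi_dz\|^2-\|z\|^2=\tfrac12\int_{\Omega^3}\big(e_d(\theta_1,\theta_2)\partial z(\theta_3)-e_d(\theta_1,\theta_3)\partial z(\theta_2)\big)^2d\theta\in\Sigma .$$

Choose $d$ with $\tau_d\le\min\{\frac12,\frac\delta{2C}\}$. Summing over $z$ and multiplying by $2C$, we obtain

$$\delta\|\partial^mw\|^2+2C\|\Pi_dD^{m-1}w\|^2-C\|D^{m-1}w\|^2\in\Sigma. \tag{19}$$

Integrating by parts shows that $2C\|\Pi_dD^{m-1}w\|^2\equiv Z$, where $Z$ is a quadratic form in finitely many polynomial moments of $w$. This functional is tame, and $Z^{(2)}$ has finite rank.

For any $m$, define the tame functional

$$\Gamma:=-(2\lambda+1)E+Z+2\int Sw^\top\rho .$$

Equations (15) and (17)–(19) give (E2). Finally, $\Gamma^{(2)}+2\lambda E^{(2)}=-E^{(2)}+Z^{(2)}$. By scaling, $E^{(2)}$ satisfies the bound in (E1) on all of $Y$, and (E3) follows. ∎

### C. Proof of Lemma 4

Here $n=1$ and $k=2$. Equations (15) and (16) still hold, and $\equiv$ and $\Sigma$ have the same meaning as in Appendix B.

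*Polynomial symmetrizers.* Near $U$, let $x_i$ and $\pi_i$ be the eigenvalues and spectral projections of $A(s,u)$. For a smooth positive function $d(s,u,x)$, the matrix

$$S_d:=\sum_id(s,u,x_i)\,\pi_i^\top\pi_i$$

is positive definite, and $S_dA$ is symmetric.

We have $\operatorname{adj}(x_iI-A)=p_A'(x_i)\pi_i$, where $p_A$ is the characteristic polynomial. Approximate $d/(p_A')^2$ in $C^1$, near the graphs of the eigenvalues, by a polynomial $q(s,u,x)$. The sum

$$\sum_iq(s,u,x_i)\operatorname{adj}(x_iI-A)^\top\operatorname{adj}(x_iI-A)$$

is symmetric in the roots $x_i$, so it is a polynomial in $(s,u)$. It is $C^1$-close to $S_d$ and diagonal at $u=0$. Its product with $A$ is symmetric on an open set, and hence identically. The strict inequalities below therefore survive when $S_d$ is replaced by such a polynomial.

*Choice of weights.* The *boundary form* of $S$ is $[z^\top SAz]_0^1$, restricted to $\ker B$. Choose $\lambda'>\lambda$ for which item 3 of (H) still holds. Let $F(s):=\partial_ub(s,0)$, let $s_i$ be the inflow end of component $i$, and set

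$$d_i(s):=\frac{\Delta_{ii}^2}{|\lambda_i(s)|}\exp\Big(-2\int_{s_i}^s\frac{F_{ii}+\lambda'}{\lambda_i}\,d\theta\Big).$$

Then

$$\partial(d_i\lambda_i)+2(F_{ii}+\lambda)d_i<0. \tag{20}$$

Take a positive symmetrizer $S_0$ with $S_0(s,0)=\bar S(s):=\operatorname{diag}(d_i(s))$. At $u=0$, its boundary form is

$$|\Delta\Theta_{\lambda'}^{-1}z_{\rm out}|^2-|\Delta B_0z_{\rm out}|^2,$$

which is positive definite.

Let $S_1$ correspond to $d=\exp(L(2s-1)\operatorname{sign}x)$. Its boundary form weights outgoing waves by $e^L$ and incoming waves by $e^{-L}$. By item 2 of (H) and compactness, for large $L$ this form is positive definite for all allowed $u(0),u(1)$.

Replace $S_0,S_1$ by polynomial symmetrizers and set

$$S:=S_0+C\big(|u(0)|^2+|u(1)|^2\big)S_1 .$$

For large $C$, both $S$ and its boundary form are uniformly positive definite on $\mathcal U_\eta$. Indeed, $S_0$ handles small boundary values and $S_1$ handles the rest.

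*The energy.* For a polynomial matrix $J(s)$ to be chosen, let

$$E:=\int w^\top Sw+2\int w^\top Jw_1 .$$

The first term follows [14], and the second is a compensator in the spirit of [23]. The functional $E$ is tame and satisfies (E1), since $\|w_1\|\le C|u|_1$ on $\mathcal U_\eta$.

Write $w_3=-A\partial w+\rho_1$, where $\rho_1:=f_0w+\rho$ is affine in $u_{ss}$. Integration by parts gives

$$\mathcal LE=-\big[w^\top SAw+2w^\top A^\top Jw_1\big]_0^1+\Gamma_1,$$

$$\Gamma_1:=\int\Big(w^\top\big(\partial(SA)+\dot S+2J\big)w+2w^\top S\rho_1+2w^\top\partial(A^\top Jw_1)+2\rho_1^\top Jw_1\Big).$$

Here $\dot S$ is the derivative of $S$ in the direction $f$. It depends only on $s$, $D^1u$ and boundary values of $D^1u$, and it vanishes at $u=0$. So $\Gamma_1$ is tame.

Let $\zeta$ be the coordinates of the orthogonal projection of $(w(0),w(1))$ onto $\ker B$. Then

$$\big[w^\top SAw+2w^\top A^\top Jw_1\big]_0^1\equiv\zeta^\top H\zeta+2\zeta^\top\xi .$$

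Here $H$ is the boundary form of $S$, and $\xi$ is a polynomial in $D^1u(0),D^1u(1)$ without constant term. For large $C$, the matrix $\begin{bmatrix}H&I\\I&CI\end{bmatrix}$ is uniformly positive definite on $\mathcal U_\eta$. Lem. 2(c) then gives (E2) with $\Gamma:=\Gamma_1+C|\xi|^2$.

It remains to check (E3). Up to lower derivatives, the linear parts of $w$ and $\partial w_1$ are $z:=\Lambda^2u_{ss}$ and $-\Lambda^{-1}z$. Therefore

$$\Gamma^{(2)}+2\lambda E^{(2)}=\int z^\top\Big(\partial(\bar S\Lambda)+2\bar SF+2\lambda\bar S+2(J-\Lambda J\Lambda^{-1})\Big)z+O\big(|u|_1\sqrt N\big).$$

The $(i,l)$ entry of $J-\Lambda J\Lambda^{-1}$ is $(1-\lambda_i/\lambda_l)J_{il}$. Since the speeds are distinct, a polynomial $J$ can cancel the off-diagonal entries to any accuracy. The diagonal entries are negative by (20). Absorbing the error term gives (E3). ∎

### D. Proof of Lemma 6

We smooth the value function of a penalized finite-dimensional problem. Write $\Pi:=\Pi_d$. A *pseudo-orbit* consists of a length $T\ge0$, a continuous piecewise affine map $\xi:[0,T]\to\operatorname{ran}\Pi$, and a piecewise constant map $y:[0,T]\to\mathcal K$. Its payoff is

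$$\mathcal J:=\int_0^T\Big(b(y)+\tfrac1d-d\|\xi-\Pi y\|-d\|\dot\xi-\Pi f(y)\|\Big)dt .$$

For $x\in\operatorname{ran}\Pi$, define

$$\psi_d(x):=\max_{y\in\mathcal K}\big(\psi(y)-d\|x-\Pi y\|\big),\qquad\varphi_d(x):=\sup\{\mathcal J+\psi_d(\xi(T)):\xi(0)=x\}.$$

*Limits of pseudo-orbits.* Consider a sequence with $d\to\infty$, $T$ bounded and $\mathcal J$ bounded below. Suppose either that $T$ is bounded away from zero or that $\xi(0)\in\Pi\mathcal K$. The two error integrals in $\mathcal J$ are $O(1/d)$, and $\Pi_d\to I$ uniformly on the compact sets $\mathcal K$ and $f(\mathcal K)$. Hence

$$\int_0^T\|\xi-y\|\,dt\to0,\qquad\max_t\Big\|\xi(t)-\xi(0)-\int_0^tf(y)\,d\tau\Big\|\to0 .$$

The paths $\xi$ are thus asymptotically equi-Lipschitz and approach $\mathcal K$ uniformly. Along a subsequence, the lengths converge, $\xi$ converges uniformly to some $u$, and $y\to u$ in measure. By dominated convergence, $u$ is a segment and $\limsup\mathcal J\le\int_0^T b(u)\,dt$.

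*Bounds on $\varphi_d$.* By this observation and (ii), there is $\delta>0$ such that $\mathcal J\le-\delta$ for all pseudo-orbits of length $T_0$, once $d$ is large. Cutting a general pseudo-orbit into such pieces gives $\mathcal J\le C-\delta T/T_0$. So $\varphi_d$ is finite.

We claim that $\limsup_d\sup_{u\in\mathcal X}\varphi_d(\Pi u)<\gamma$. Otherwise, near-maximizers have bounded length, and both $\mathcal J$ and $\psi_d(\xi(T))$ are bounded below. A subsequence converges to a segment $u$ starting in $\mathcal X$, with $\limsup\psi_d(\xi(T))\le\psi(u(T))$. This segment violates (i).

Fix $d$ large enough that $\sup_{u\in\mathcal X}\varphi_d(\Pi u)<\gamma$. Taking $T=0$ shows that $\varphi_d(\Pi u)\ge\psi(u)$ on $\mathcal K$.

*The differential inequality.* Prepend to a pseudo-orbit a straight piece with velocity $p$, duration $\tau$ and constant $y\in\mathcal K$. This gives

$$\varphi_d(x)\ge\varphi_d(x+\tau p)+\int_0^\tau\Big(b(y)+\tfrac1d-d\|x+tp-\Pi y\|-d\|p-\Pi f(y)\|\Big)dt .$$

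Taking $p=(x'-x)/\tau$ and $\tau\to0$ shows that $\varphi_d$ is $d$-Lipschitz. Taking $p=\Pi f(y)$ shows that, wherever $\varphi_d$ is differentiable,

$$\langle\nabla\varphi_d(x),\Pi f(y)\rangle+b(y)+\tfrac1d\le d\|x-\Pi y\|\qquad\forall y\in\mathcal K .$$

Mollify $\varphi_d$ at a scale smaller than $1/(2d^2)$. The result $\hat\varphi$ satisfies

$$\langle\nabla\hat\varphi(\Pi y),\Pi f(y)\rangle+b(y)\le-\frac1{2d}\qquad\forall y\in\mathcal K.$$

Add a small positive constant, and decrease the scale if necessary, so that $\hat\varphi\circ\Pi>\psi$ on $\mathcal K$ and $\hat\varphi\circ\Pi<\gamma$ on $\mathcal X$. A polynomial close to $\hat\varphi$ in $C^1$ on a ball containing $\Pi\mathcal K$, composed with $\Pi$, is the required $\varphi$. ∎
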